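\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,bookmarks=false,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\inprod}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\relu}{\textnormal{ReLU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem*{app-theorem}{Theorem}

\title{Learning One-Layer ReLU Generative Models\\ by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

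\begin{document}
\maketitle

\begin{abstract}
We revisit the task of recovering $WW^T$ and a non-negative bias $b\in\R^d$ from independent copies of $\relu(Wz+b)$, where $z$ is a hidden standard Gaussian vector. Wu, Dimakis and Sanghavi showed that $\widetilde{O}(\ln(d/\delta)/\eps^2)$ samples give errors $\eps\norm{W}_F^2$ and $\eps\norm{W}_F$, respectively, with probability $1-\delta$. Their proof rests on the convergence theory of stochastic gradient descent for truncated Gaussian likelihoods. We give a short proof that needs none of this theory. The ReLU does not affect comparisons with a non-negative threshold, so the optimization step can be replaced by two order statistics per coordinate. A single application of Hoeffding's inequality then controls the biases, the row norms and the angles together, and the rest of the argument is deterministic. The assumptions are unchanged, and the bounds on samples, time and space have no hidden logarithmic factors. A separate short argument shows that the same algorithm needs only $O(\ln(2/\delta)/\eps^2)$ samples in every dimension, which is optimal.
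\end{abstract}

\section{Introduction}
Many generative models produce data by feeding Gaussian noise into a neural network. Fitting such a model is an unsupervised problem, because the noise behind each observation is never seen. The difficulty is already present with one ReLU layer, which erases the value of every negative pre-activation. This case was studied by Wu, Dimakis and Sanghavi~\cite{WDS19}.

\begin{definition}
For $W\in\R^{d\times k}$ and $b\in\R^d$, the rectified Gaussian distribution $\D(W,b)$ is the law of
\begin{equation}
x=\relu(Wz+b),\qquad z\sim\N(0,I_k),
\end{equation}
where $\relu(y)=\max(y,0)$ acts on each coordinate.
\end{definition}

The main theorem of~\cite{WDS19} (their Theorem~1) assumes only that $b$ is non-negative. For all $\eps,\delta\in(0,1)$, it provides an algorithm that turns $n=\widetilde{O}(\ln(d/\delta)/\eps^2)$ samples into estimates satisfying
\[
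\norm{\widehat{\Sigma}-WW^T}_F\le\eps\norm{W}_F^2,\qquad \norm{\widehat{b}-b}_2\le\eps\norm{W}_F
\]
with probability at least $1-\delta$, in time $O(d^2n)$ and space $O(dn+d^2)$.

The heavy part of that proof is the estimation of $b$ and of the row norms of $W$. The algorithm discards the zeros in each coordinate and fits a truncated Gaussian to the remaining values by projected stochastic gradient descent (SGD). Its correctness is imported from Daskalakis et al.~\cite{DGTZ18}, and involves a preliminary rescaling, a projection set, strong convexity of the likelihood, moment bounds for the gradients, a convergence theorem for SGD, and a boosting step. We show that all of this can be avoided by keeping the zeros. A zero hides the value of a pre-activation, but it still shows that this value is below every positive observation. The ranks of the positive observations are therefore known, and they are enough.

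Our contributions are as follows.
\begin{itemize}
\item We give an elementary proof of the above guarantee, for arbitrary $W$ and non-negative $b$, with $n=\lceil 1600\,\eps^{-2}\ln(8d^2/\delta)\rceil$ (Theorem~\ref{thm:main}). The only probabilistic result that we quote in it is Hoeffding's inequality for coin flips.
\item The simplification comes from a change to the algorithm (Algorithm~\ref{algo:main}). We keep the angle estimator of~\cite{WDS19} and replace the SGD subroutine by two order statistics. We make no claim about the SGD subroutine itself.
\item As a supplement, we remove the dimension from the sample complexity (Theorem~\ref{thm:dimfree}). This closes the logarithmic gap between the upper and lower bounds for parameter estimation in~\cite{WDS19}.
\end{itemize}

{\bf Notation.} Following~\cite{WDS19}, we write $x(i)$ for a coordinate of a vector, $W(i,:)$ for a row of a matrix, and $[n]$ for $\{1,\dots,n\}$. The true parameters are $W^*$ and $b^*$, and $b^*$ is non-negative throughout. We put $\sigma_i=\norm{W^*(i,:)}_2$ and let $\theta_{ij}\in[0,\pi]$ be the angle between rows $i$ and $j$ of $W^*$. Thus $\Sigma^*=W^*W^{*T}$ has entries $\sigma_i\sigma_j\cos\theta_{ij}$, and $\sum_i\sigma_i^2=\norm{W^*}_F^2$. The standard normal distribution function is $\Phi$.

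\section{Related Work}
The statistics that we use are classical. We describe their origin here, along with the closest results on the same model.

{\bf Learning one-layer ReLU generative models.} The decomposition into norms and angles is due to~\cite{WDS19}. So are the angle estimator for this model and the observation that its expectation is stable under a small error in the bias. A footnote in Section~4.1 of that paper also remarks, without proof, that the sample median would estimate the bias. The remark does not cover the row norms, so it leaves the dependence on~\cite{DGTZ18} in place. Bulusu et al.~\cite{BJGV22} treat outliers by combining gradient descent with robust filters. Jalal et al.~\cite{JKURP23} learn a conditional version of the model in total variation distance, which is a different goal from ours.

{\bf Estimation from truncated and censored samples.} The algorithm of~\cite{DGTZ18} handles general truncation sets and does not know how many samples were lost. Liu et al.~\cite{LSSW26} recover a Gaussian truncated to a halfspace from its low-order moments. Our samples are censored, meaning that the lost values can be counted, and this makes the problem much easier. Bhattacharyya et al.~\cite{BDGW25} study general coordinate-wise censoring by reducing it to one- and two-dimensional instances of~\cite{DGTZ18}. The principle that we use, that quantiles commute with censoring, is the basis of Powell's censored regression quantiles~\cite{Pow86}.

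{\bf Estimation by order statistics and counts.} Mosteller~\cite{Mos46} studied estimators of normal parameters that require only sorting and counting. The Gaussian quadrant probability goes back to Sheppard~\cite{She99}, and Blomqvist~\cite{Blo50} analyzed quadrant counts around the sample medians. In robust statistics, \"Ollerer and Croux~\cite{OC15} and Loh and Tan~\cite{LT18} estimate each entry of a covariance matrix as a product of two robust scales and a robust correlation. Loh and Tan prove entrywise error bounds for rank correlations, and note that the quadrant correlation could be treated similarly. Their scale estimate, the median absolute deviation, looks at both sides of the median and is distorted by the ReLU. Algorithm~\ref{algo:main} can be viewed as a one-sided version of this construction.

\section{Identifiability}\label{sec:ident}
We first show how $b^*$ and $\Sigma^*$ can be read off the distribution $\D(W^*,b^*)$. If $\sigma_i=0$, then $x(i)$ is the constant $b^*(i)$. Such coordinates are dealt with in the proof of Theorem~\ref{thm:main}, and until then we assume that every $\sigma_i$ is positive. We can then write
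\begin{equation}\label{eqn:g}
x(i)=\relu\big(b^*(i)+\sigma_i\,g(i)\big),\qquad\text{where } g(i)=\inprod{W^*(i,:),z}/\sigma_i\sim\N(0,1).
\end{equation}

\begin{claim}\label{claim:threshold}
For every value of $z$ and every $s\in\R$ with $b^*(i)+s\sigma_i\ge0$, we have $x(i)>b^*(i)+s\sigma_i$ if and only if $g(i)>s$.
\end{claim}
\begin{proof}
When $c\ge0$, the inequalities $\max(y,0)>c$ and $y>c$ are equivalent.
\end{proof}

The whole analysis concerns one family of probabilities,
\begin{equation}
p_{ij}(s)=\Pr[g(i)>s\text{ and }g(j)>s],\qquad i,j\in[d],\ s\in\R.
\end{equation}
We allow $i=j$, in which case $p_{ii}(s)=1-\Phi(s)$.

\begin{fact}[Sheppard~\cite{She99}]\label{fact:wedge}
For all $i,j\in[d]$, $p_{ij}(0)=(\pi-\theta_{ij})/(2\pi)$.
\end{fact}
\begin{proof}
If $\theta_{ij}\in\{0,\pi\}$, then $g(j)=\pm g(i)$ and the formula is clear. Otherwise the two rows span a plane, and the projection of $z$ onto it has a uniformly random direction. The half-planes $g(i)>0$ and $g(j)>0$ meet in a wedge of angle $\pi-\theta_{ij}$.
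\end{proof}

Since $b^*(i)\ge0$, Claim~\ref{claim:threshold} applies to every $s\ge0$. So $x(i)$ has median $b^*(i)$, and its quantile at level $\Phi(1)\approx0.841$ is $b^*(i)+\sigma_i$. By Fact~\ref{fact:wedge}, the probability that $x(i)$ and $x(j)$ both exceed their medians determines $\theta_{ij}$.

\section{Algorithm}\label{sec:algo}
Algorithm~\ref{algo:main} computes the empirical versions of these three quantities. It has no parameters to tune, and all of its steps use the same samples.

\begin{algorithm}[ht]
\caption{Learning a one-layer ReLU generative model by counting}
\label{algo:main}
\KwIn{Independent samples $x_1,\dots,x_n$ from $\D(W^*,b^*)$.}
\KwOut{$\widehat{\Sigma}\in\R^{d\times d}$ and $\widehat{b}\in\R^d$.}
\For{$i\in[d]$}{
  $q_i(t)\leftarrow$ the $\lceil n\Phi(t)\rceil$-th smallest of $x_1(i),\dots,x_n(i)$, zeros included, for $t=0,1$\;
  $\widehat{b}(i)\leftarrow q_i(0)$,\quad $\widehat{\sigma}_i\leftarrow q_i(1)-q_i(0)$,\quad $\widehat{\theta}_{ii}\leftarrow0$\;
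}
\For{$i\neq j\in[d]$}{
  $f_{ij}\leftarrow$ the fraction of $m\in[n]$ with $x_m(i)>\widehat{b}(i)$ and $x_m(j)>\widehat{b}(j)$\;
  $\widehat{\theta}_{ij}\leftarrow\pi-2\pi f_{ij}$\;
}
$\widehat{\Sigma}(i,j)\leftarrow\widehat{\sigma}_i\widehat{\sigma}_j\cos\widehat{\theta}_{ij}$ for all $i,j\in[d]$\;
\end{algorithm}

\subsection{Intuition}
The algorithm compares the samples with thresholds that depend on the data. We trap each such threshold between two fixed ones, so that concentration is needed only at fixed thresholds.

Let $g_m$ be the hidden vector in~\eqref{eqn:g} that corresponds to $x_m$, and let $\widehat{p}_{ij}(s)$ be the fraction of $m\in[n]$ with $g_m(i)>s$ and $g_m(j)>s$. Given $\eta\in(0,1/10]$, call the samples \emph{$\eta$-typical} if
\begin{equation}\label{eqn:typical}
|\widehat{p}_{ij}(s)-p_{ij}(s)|\le\eta/5\qquad\text{for all } i,j\in[d]\text{ and } s\in\{-\eta,\ \eta,\ 1-\eta,\ 1+\eta\}.
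\end{equation}
Hoeffding's inequality~\cite{Hoe63} states that the frequency of an event in $n$ independent trials differs from its probability by more than $u$ with probability at most $2e^{-2nu^2}$. There are at most $4d^2$ events in~\eqref{eqn:typical}, so
\begin{equation}\label{eqn:hoeffding}
\Pr[\text{the samples are not $\eta$-typical}]\le 8d^2\exp(-2n\eta^2/25).
\end{equation}
The next two lemmas are deterministic consequences of~\eqref{eqn:typical}. This is why the samples can be reused.

\subsection{Estimate $\sigma_i$ and $b^*(i)$}

\begin{lemma}\label{lemma:quantile}
If the samples are $\eta$-typical, then $|q_i(t)-b^*(i)-t\sigma_i|\le\eta\sigma_i$ for all $i\in[d]$ and $t\in\{0,1\}$. In particular, $|\widehat{b}(i)-b^*(i)|\le\eta\sigma_i$ and $|\widehat{\sigma}_i-\sigma_i|\le2\eta\sigma_i$.
\end{lemma}
\begin{proof}
Let $F(c)$ be the fraction of $m$ with $x_m(i)\le c$, so that $q_i(t)\le c$ if and only if $F(c)\ge\Phi(t)$. Put $c_\pm=b^*(i)+(t\pm\eta)\sigma_i$. The standard normal density exceeds $1/5$ on $[-1.1,1.1]$. Since $c_+\ge0$, Claim~\ref{claim:threshold} and~\eqref{eqn:typical} give
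\[
F(c_+)=1-\widehat{p}_{ii}(t+\eta)\ge\Phi(t+\eta)-\eta/5>\Phi(t).
\]
If $c_-\ge0$, then in the same way $F(c_-)\le\Phi(t-\eta)+\eta/5<\Phi(t)$. If $c_-<0$, then $F(c_-)=0<\Phi(t)$. Hence $c_-<q_i(t)\le c_+$.
\end{proof}

\subsection{Estimate $\theta_{ij}$}

\begin{lemma}\label{lemma:angle}
If the samples are $\eta$-typical, then $|\widehat{\theta}_{ij}-\theta_{ij}|\le2\pi\eta$ for all $i,j\in[d]$.
\end{lemma}
\begin{proof}
Both angles are zero when $i=j$, so let $i\ne j$. By Lemma~\ref{lemma:quantile}, $\widehat{b}(i)=b^*(i)+s_i\sigma_i$ with $|s_i|\le\eta$. Also $\widehat{b}(i)\ge0$, because it is an observed value. The same holds for $j$. By Claim~\ref{claim:threshold}, $f_{ij}$ is the fraction of $m$ with $g_m(i)>s_i$ and $g_m(j)>s_j$, and so
\[
p_{ij}(\eta)-\eta/5\ \le\ \widehat{p}_{ij}(\eta)\ \le\ f_{ij}\ \le\ \widehat{p}_{ij}(-\eta)\ \le\ p_{ij}(-\eta)+\eta/5.
\]
Moving $s$ from $0$ to $\pm\eta$ changes the event defining $p_{ij}(s)$ only if $g(i)$ or $g(j)$ lies in a fixed interval of length $\eta$. Thus $|p_{ij}(\pm\eta)-p_{ij}(0)|\le2\eta/\sqrt{2\pi}\le4\eta/5$. It follows that $|f_{ij}-p_{ij}(0)|\le\eta$, and Fact~\ref{fact:wedge} finishes the proof.
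\end{proof}

\subsection{Estimate $W^*W^{*T}$ and $b^*$}

\begin{theorem}\label{thm:main}
Let $W^*\in\R^{d\times k}$ be arbitrary, let $b^*\in\R^d$ be non-negative, and let $\eps,\delta\in(0,1)$. Given $n\ge\frac{1600}{\eps^2}\ln\big(\frac{8d^2}{\delta}\big)$ independent samples from $\D(W^*,b^*)$, the output of Algorithm~\ref{algo:main} satisfies
\begin{equation}\label{eqn:main}
\norm{\widehat{\Sigma}-W^*W^{*T}}_F\le\eps\norm{W^*}_F^2,\qquad\norm{\widehat{b}-b^*}_2\le\eps\norm{W^*}_F
\end{equation}
with probability at least $1-\delta$. The algorithm uses $O(d^2n)$ time and $O(dn+d^2)$ space.
\end{theorem}
\begin{proof}
If $\sigma_i=0$, then $x_m(i)=b^*(i)$ for all $m$. So $\widehat{b}(i)=b^*(i)$ and $\widehat{\sigma}_i=0$, and row and column $i$ of $\widehat{\Sigma}$ are exact. No other output depends on this coordinate, so we may delete it.

Set $\eta=\eps/11$. By~\eqref{eqn:hoeffding}, the samples are $\eta$-typical with probability at least $1-\delta$. Suppose that they are. The cosine is $1$-Lipschitz and at most $1$ in absolute value, so
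\begin{equation}\label{eqn:entry}
|\widehat{\Sigma}(i,j)-\Sigma^*(i,j)|\le|\widehat{\sigma}_i\widehat{\sigma}_j-\sigma_i\sigma_j|+\sigma_i\sigma_j|\widehat{\theta}_{ij}-\theta_{ij}|.
\end{equation}
By Lemmas~\ref{lemma:quantile} and~\ref{lemma:angle}, the right side is at most $(4\eta+4\eta^2+2\pi\eta)\sigma_i\sigma_j\le\eps\sigma_i\sigma_j$, and $|\widehat{b}(i)-b^*(i)|\le\eps\sigma_i$. Squaring and summing these bounds gives~\eqref{eqn:main}.

As in~\cite{WDS19}, operations on real numbers have unit cost. Each order statistic takes $O(n)$ time by linear-time selection~\cite{BFPRT73}, and each $f_{ij}$ takes $O(n)$ time. Only the samples and $O(d^2)$ further numbers are stored.
\end{proof}

This completes the proof of the main theorem. The total variation bound in~\cite[Corollary~1]{WDS19} is derived from~\eqref{eqn:main} alone, so it also holds for Algorithm~\ref{algo:main}.

\section{Optimal Sample Complexity}
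This section is not needed for Theorem~\ref{thm:main}. The factor $\ln d$ in that theorem pays for making every entry accurate at once, whereas~\eqref{eqn:main} asks only for accuracy on a weighted average. Replacing the union bound by convexity gives the following result, which we prove in Appendix~\ref{app:dimfree}.

\begin{theorem}\label{thm:dimfree}
There is an absolute constant $C$ such that the conclusion of Theorem~\ref{thm:main} holds whenever $n\ge\frac{C}{\eps^2}\ln\big(\frac{2}{\delta}\big)$.
\end{theorem}

For constant $\delta$, this matches the $\Omega(1/\eps^2)$ lower bound of~\cite[Theorem~2]{WDS19}. The standard two-point argument shows that the dependence on $\delta$ is also optimal for $\delta\le1/8$.

\begin{claim}
Fix $d\ge1$ and $\eps,\delta\in(0,1)$. If an algorithm uses $n$ samples and achieves~\eqref{eqn:main} with probability at least $1-\delta$ for all $W^*$ and all non-negative $b^*$, then $n\ge\frac{2}{9\eps^2}\ln\big(\frac{1}{4\delta}\big)$.
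\end{claim}
\begin{proof}
Let $W^*(1,1)=1$ and $b^*(1)\in\{0,3\eps\}$, with all other entries zero. The algorithm decides between the two biases with error probability at most $\delta$ in each case. It therefore yields such a test between $P=\N(0,1)^{\otimes n}$ and $Q=\N(3\eps,1)^{\otimes n}$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL}(P\|Q))$ by~\cite[Lemma~2.6]{Tsy09}. Hence $2\delta\ge\frac12\exp(-9n\eps^2/2)$.
\end{proof}

\section{Open Problems}
Our argument does not settle the following two extensions, both raised in~\cite{WDS19}.

\subsection{Negative Bias}
If $b^*(i)<0$, then Claim~\ref{claim:threshold} still holds for $s\ge-b^*(i)/\sigma_i$, so two higher quantiles still determine $b^*(i)$ and $\sigma_i$. The obstacle is the angle. Fact~\ref{fact:wedge} concerns the threshold $s=0$, which the ReLU now hides.

\subsection{Noisy Samples}
Noise added after the ReLU destroys Claim~\ref{claim:threshold}. We do not know whether an equally short analysis exists in that setting for a general non-negative bias.

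\section{Conclusion}
When the bias is non-negative, two quantiles per coordinate and one quadrant probability per pair of coordinates determine a one-layer ReLU generative model. Their empirical versions are all controlled by the frequencies of at most $4d^2$ fixed events. This gives the guarantee of Wu, Dimakis and Sanghavi without likelihoods or optimization, through an estimator whose sample complexity is optimal up to a constant factor.

\begin{thebibliography}{BFPRT73}

\bibitem[BDGW25]{BDGW25}
A.~Bhattacharyya, C.~Daskalakis, T.~Gouleakis, and Y.~Wang.
Learning high-dimensional Gaussians from censored data.
arXiv:2504.19446, 2025.

\bibitem[BFPRT73]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7(4):448--461, 1973.

\bibitem[BJGV22]{BJGV22}
S.~Bulusu, G.~Joseph, M.~C. Gursoy, and P.~K. Varshney.
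Learning distributions generated by single-layer ReLU networks in the presence of arbitrary outliers.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Blo50]{Blo50}
N.~Blomqvist.
On a measure of dependence between two random variables.
\emph{Annals of Mathematical Statistics}, 21(4):593--600, 1950.

\bibitem[DGTZ18]{DGTZ18}
C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis.
Efficient statistics, in high dimensions, from truncated samples.
In \emph{Symposium on Foundations of Computer Science}, 2018. arXiv:1809.03986.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[JKURP23]{JKURP23}
A.~Jalal, J.~Kang, A.~Uppal, K.~Ramchandran, and E.~Price.
Learning a 1-layer conditional generative model in total variation.
In \emph{Advances in Neural Information Processing Systems}, 2023.

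\bibitem[LSSW26]{LSSW26}
H.~Liu, D.~N. Sridharan, D.~Steurer, and M.~Wiedmer.
Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity.
arXiv:2606.27298, 2026.

\bibitem[LT18]{LT18}
P.-L. Loh and X.~L. Tan.
High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination.
\emph{Electronic Journal of Statistics}, 12(1), 2018. arXiv:1509.07229.

\bibitem[Mos46]{Mos46}
F.~Mosteller.
On some useful ``inefficient'' statistics.
\emph{Annals of Mathematical Statistics}, 17(4):377--408, 1946.

\bibitem[\"OC15]{OC15}
V.~\"Ollerer and C.~Croux.
Robust high-dimensional precision matrix estimation.
arXiv:1501.01219, 2015.

\bibitem[Pow86]{Pow86}
J.~L. Powell.
Censored regression quantiles.
\emph{Journal of Econometrics}, 32(1):143--155, 1986.

\bibitem[She99]{She99}
W.~F. Sheppard.
On the application of the theory of error to cases of normal distribution and normal correlation.
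\emph{Philosophical Transactions of the Royal Society of London, Series A}, 192:101--167, 1899.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[WDS19]{WDS19}
S.~Wu, A.~G. Dimakis, and S.~Sanghavi.
Learning distributions generated by one-layer ReLU networks.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.01812.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:dimfree}}\label{app:dimfree}
For convenience, here is the statement again.

\begin{app-theorem}
There is an absolute constant $C$ such that the conclusion of Theorem~\ref{thm:main} holds whenever $n\ge\frac{C}{\eps^2}\ln\big(\frac{2}{\delta}\big)$.
\end{app-theorem}

\begin{proof}
As before, we may assume that every $\sigma_i$ is positive. Define the normalized errors
\[
\alpha_i=\max_{t\in\{0,1\}}\frac{|q_i(t)-b^*(i)-t\sigma_i|}{\sigma_i},\qquad
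\beta_{ij}=\frac{|\widehat{\theta}_{ij}-\theta_{ij}|}{2\pi}.
\]
Let $\xi$ be any one of them, and let $a=1/250000$. We first show that
\begin{equation}\label{eqn:tail}
\Pr[\xi>s]\le32\exp(-2ans^2)\qquad\text{for all } s>0.
\end{equation}

The variable $\xi$ depends on at most two coordinates of the samples, and these coordinates follow a rectified Gaussian distribution of their own. For $s\le10$, apply~\eqref{eqn:hoeffding} and Lemmas~\ref{lemma:quantile} and~\ref{lemma:angle} to them, with $d\le2$ and $\eta=s/100$. This gives $\Pr[\xi>s]\le\Pr[\xi>\eta]\le32\exp(-2ans^2)$.

Now let $s>10$. Since $\beta_{ij}\le1$, we need only consider $\xi=\alpha_i$. If $\alpha_i>s$, then because $q_i(0)\le q_i(1)$, one of the following holds.
\begin{itemize}
\item $q_i(1)>b^*(i)+s\sigma_i$. By Claim~\ref{claim:threshold}, at least $(1-\Phi(1))n\ge n/7$ samples then have $g_m(i)>s$.
\item $q_i(0)<b^*(i)+(1-s)\sigma_i$. Since $x_m(i)\ge b^*(i)+\sigma_ig_m(i)$, at least $n/2$ samples then have $g_m(i)<1-s$.
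\end{itemize}
In both cases at least $n/7$ samples have $|g_m(i)|>0.9s$. A standard normal variable exceeds $r\ge1$ in absolute value with probability at most $e^{-r^2/2}$. A union bound over subsets of $[n]$ therefore gives
\[
\Pr[\alpha_i>s]\le2^n\exp(-0.81\,ns^2/14)\le\exp(-ns^2/20),
\]
which completes the proof of~\eqref{eqn:tail}.

Integrating~\eqref{eqn:tail}, we get $\E[\exp(an\xi^2)]\le1+\int_1^\infty32r^{-2}\,dr=33$. The weights $\lambda_i=\sigma_i^2/\norm{W^*}_F^2$ sum to one. By convexity of the exponential, both
\[
Z_1=\sum_{i}\lambda_i\alpha_i^2\qquad\text{and}\qquad Z_2=\sum_{i,j}\lambda_i\lambda_j\beta_{ij}^2
\]
satisfy $\E[\exp(anZ_\ell)]\le33$. Set $\eta=\eps/11$, and choose $C$ so that the hypothesis implies $an\eta^2\ge\ln(66/\delta)$. By Markov's inequality, $Z_1\le\eta^2$ and $Z_2\le\eta^2$ hold together with probability at least $1-\delta$.

Suppose that they do, and write $\sigma=(\sigma_i)_i$ and $\widehat{\sigma}=(\widehat{\sigma}_i)_i$, so that $\norm{\sigma}_2=\norm{W^*}_F$. The bound on $Z_1$ gives $\norm{\widehat{b}-b^*}_2\le\eta\norm{W^*}_F$ and $\norm{\widehat{\sigma}-\sigma}_2\le2\eta\norm{W^*}_F$. Inequality~\eqref{eqn:entry} holds for all samples, typical or not, and yields
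\begin{align*}
\norm{\widehat{\Sigma}-\Sigma^*}_F
&\le\norm{\widehat{\sigma}\widehat{\sigma}^T-\sigma\sigma^T}_F+2\pi\sqrt{Z_2}\,\norm{W^*}_F^2\\
&\le\norm{\widehat{\sigma}-\sigma}_2\big(\norm{\widehat{\sigma}}_2+\norm{\sigma}_2\big)+2\pi\eta\norm{W^*}_F^2\\
&\le(4\eta+4\eta^2+2\pi\eta)\norm{W^*}_F^2\ \le\ \eps\norm{W^*}_F^2.\qedhere
\end{align*}
\end{proof}

\end{document}
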